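# GLOBAL RATES FOR "MIXED CASE" INTERVAL CENSORED DATA WITHOUT ENTROPY OR CHAINING

Claude

*Autonomous unpublished manuscript*

*Abstract:* We give a short, self-contained proof of the two global rate theorems of Song (2004) for the nonparametric maximum likelihood estimator (NPMLE) under univariate "mixed case" interval censoring. The Hellinger error is $O_p(n^{-1/3})$ if the true probabilities of the inspection intervals are bounded away from zero. It is $O_p(n^{-1/3}\log^{1/6}n)$ if the number of inspections has finite mean, the first and last inspection times and all consecutive pairs have uniformly bounded densities, and the true density is bounded away from zero on an interval containing the inspection times. Both statements follow from one finite-sample risk bound with explicit constants. The proof reduces the problem to a single Gaussian integral, which is bounded by means of the convex minorant. It uses no entropy estimate, chaining or peeling.

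*Key words and phrases:* Convex minorant, Hellinger distance, interval censored data, maximum likelihood, rate of convergence, Wills functional.

## 1. Introduction and Formulation of the Problem

An event time is interval censored when a subject is inspected a few times and one learns only between which inspections the event took place. One inspection per subject gives "Case 1", or current status, data, and two give "Case 2"; see Groeneboom and Wellner (1992). The "mixed case" model of Schick and Yu (2000) lets the number of inspections be random.

Let $\mathcal F$ be the class of distribution functions on $(0,\infty)$, with $F(0)=0$ and $F(\infty)=1$. The event time $Y$ has distribution function $F_0\in\mathcal F$. Independently of $Y$, we are given a random positive integer $K$ and inspection times
$$0\equiv T_{K,0}<T_{K,1}<\cdots<T_{K,K}<T_{K,K+1}\equiv\infty .$$
The observation $X$ consists of $K$, these times, and the index of the interval $(L,R]=(T_{K,j-1},T_{K,j}]$ that contains $Y$. Let $\nu$ be the law of the inspection schedule combined with counting measure on its $K+1$ intervals. When $Y$ has distribution function $F$, the $\nu$-density of $X$ is
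$$p_F(X)=F(R)-F(L).$$
Write $p_0=p_{F_0}$, and let $P$ be the law of $X$ under $F_0$. Given i.i.d. observations $X_1,\ldots,X_n$ from $P$, the NPMLE $\hat F_n$ is any measurably chosen maximizer of $\sum_i\log p_F(X_i)$ over $\mathcal F$. Its error is measured by
$$h^2(p_F,p_0)=\frac12\int(\sqrt{p_F}-\sqrt{p_0})^2\,d\nu .$$

Van de Geer (1993) obtained the Hellinger rate $n^{-1/3}$ for current status data. For "Case 2" with arbitrarily close inspections, see Geskus and Groeneboom (1999). In the "mixed case", Schick and Yu (2000) and Van der Vaart and Wellner (2000) established consistency. Song (2004, Theorems 3.2 and 3.3) then proved the rates $n^{-1/3}$ and $n^{-1/3}\log^{1/6}n$, under conditions recalled in Section 2. These two theorems are our subject; we do not revisit the algorithms or the local lower bound of that paper.

The proofs of such rates known to us rest on three substantial results: an entropy bound for monotone functions, a maximal inequality proved by chaining, and a rate theorem proved by peeling. Song (2004) takes them from Van der Vaart and Wellner (1996, Theorem 2.7.5, Lemma 3.4.2 and Corollary 3.2.6). Van de Geer (2000) and Gao and Wellner (2013) follow the same route. We use none of the three. Symmetrization bounds the risk by a supremum involving random signs. A half-space argument replaces each sign by a Gaussian vector. What remains is an integral associated with bounded monotone sequences, and the convex minorant factors this integral into blocks.

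Each step has antecedents.

- The comparison of $\hat F_n$ with $(\hat F_n+F_0)/2$, and the truncation of small values of $p_0$, come from van de Geer (1993, 2000). Symmetrization that retains a negative quadratic term is taken from Liang, Rakhlin and Sridharan (2015).
- The Gaussian integral is the Wills functional (see Vitale (1996)), which is the integral of Shtarkov (1987) for a Gaussian location model. Mourtada (2023) proved that it decreases under contractions. Our Lemma 2.2 is a coordinatewise variant for random signs. Its proof follows the two-point pattern of the contraction principles of Ledoux and Talagrand (1991) and Maurer (2016), with a comparison of tests in the spirit of Blackwell (1953).
- Lemma 2.3 is not new in substance. Gao and Vitale (2001) computed the intrinsic volumes of the simplex involved; see also Kabluchko and Zaporozhets (2016). We prove it directly by the cyclic shift argument of Sparre Andersen (1954) and Spitzer (1956).

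Our contribution is the combination of these ideas into an elementary proof of the rates. Section 2 states the results, and Section 3 proves them all.

## 2. Rates of Convergence of the NPMLE: Results

Let $w_j=F_0(T_{K,j})-F_0(T_{K,j-1})$, $j=1,\ldots,K+1$, be the true probabilities of the inspection intervals. We keep the labels that Song (2004) gave to the conditions.

A. $EK<\infty$.

B. Consecutive inspection times are almost surely at least a fixed distance $\delta>0$ apart.

C. For some constant $\eta>0$, almost surely $w_j>\eta$ for $j=1,\ldots,K+1$.

D. There are constants $c_0$ and $c_1\ge1$ with the following properties. Given $K=k$, the variables $T_{k,1}$ and $T_{k,k}$ and the pairs $(T_{k,j-1},T_{k,j})$, $2\le j\le k$, have densities bounded by $c_0$. Also, $F_0$ has a density $f_0$ satisfying $f_0\ge1/c_1$ on an interval $J$ that almost surely contains $T_{K,1},\ldots,T_{K,K}$.

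Song (2004) prints the lower bound on $f_0$ as holding on the whole line, which no probability density can satisfy. We impose it on the range of the inspection times, where the original proof uses it. The upper bound on $f_0$ assumed there is not needed.

### 2.1. Three lemmas

Let $\varepsilon_1,\varepsilon_2,\ldots$ be independent fair signs, independent of the data. Put
$$m_F=\frac{p_F-p_0}{p_F+p_0}\in[-1,1],\qquad\text{with }0/0=0 .$$

**Lemma 2.1.** *For every $n\ge1$,*
$$nE\,h^2(p_{\hat F_n},p_0)\le4E\sup_{F\in\mathcal F}\sum_{i=1}^n\Big\{\varepsilon_im_F(X_i)-\tfrac14m_F^2(X_i)\Big\}.$$

Let $\varphi$ denote the standard normal density in any dimension. For a nonempty set $S\subset\mathbb R^N$, define
$$W(S)=\int_{\mathbb R^N}\sup_{a\in S}\varphi(x-a)\,dx .$$
This quantity increases with $S$ and is unchanged by a permutation of the coordinates.

**Lemma 2.2.** *Let $\Theta$ be a nonempty set. For $i=1,\ldots,n$, let $g_i:\Theta\to\mathbb R$ and $u_i:\Theta\to\mathbb R^{d_i}$, $d_i\ge1$, satisfy*
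$$|g_i(\theta)-g_i(\theta')|^2\le2\pi\|u_i(\theta)-u_i(\theta')\|^2\qquad\text{for all }\theta,\theta'\in\Theta .$$
*Then, with $S=\{(u_1(\theta),\ldots,u_n(\theta)):\theta\in\Theta\}$,*
$$E\sup_{\theta\in\Theta}\sum_{i=1}^n\Big\{\varepsilon_ig_i(\theta)-\tfrac14g_i^2(\theta)\Big\}\le\pi\log W(S).$$

**Lemma 2.3.** *For $N\ge1$, let $M_N=\{a\in\mathbb R^N:0\le a_1\le\cdots\le a_N\le1\}$. Then $\log W(M_N)\le3.5\,N^{1/3}$.*

### 2.2. Global rates in Hellinger distance

Let $Z=p_0(X)$ be the true probability of the observed interval, so that $0<Z\le1$ almost surely. The following bound needs none of conditions A–D.

**Theorem 2.1.** *For every $n\ge1$ and $\sigma>0$,*
$$E\,h^2(p_{\hat F_n},p_0)\le4P(Z\le\sigma)+70\,n^{-2/3}\big\{E\,Z^{-2}1_{[Z>\sigma]}\big\}^{1/3}.$$

The two rate theorems correspond to two choices of $\sigma$.

**Theorem 2.2.** *Under condition C,*
$$E\,h^2(p_{\hat F_n},p_0)\le70\,(\eta n)^{-2/3}.$$
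*In particular, $h(p_{\hat F_n},p_0)=O_p(n^{-1/3})$.*

**Theorem 2.3.** *Under conditions A and D, with $b=c_0c_1^2(EK+1)$,*
$$E\,h^2(p_{\hat F_n},p_0)\le n^{-2/3}\big\{4b+70(1+b\log n)^{1/3}\big\}.$$
*In particular, $h(p_{\hat F_n},p_0)=O_p(n^{-1/3}\log^{1/6}n)$.*

Theorem 2.2 contains Theorem 3.2 of Song (2004), which assumes A, B and C. Theorem 2.3 contains Theorem 3.3 of that paper. In both cases we bound the expected squared error for every $n$, and the statement in probability follows from Markov's inequality.

## 3. Rates of Convergence of the NPMLE: Proof

Measurability causes no difficulty. Each supremum over $\mathcal F$ below involves a continuous function of finitely many values of $F$, so it can be taken over the countable class of step functions with finitely many rational jumps at rational points. The suprema under Gaussian integrals are lower semicontinuous.

**Proof of Lemma 2.1.** Fix $F$, and put $\chi=\int(p_F-p_0)^2/(p_F+p_0)\,d\nu$. Writing $p_0=\frac12(p_F+p_0)-\frac12(p_F-p_0)$ gives $Pm_F=-\chi/2$. Also $Pm_F^2\le\chi$ because $p_0\le p_F+p_0$, and $\chi\ge2h^2(p_F,p_0)$ because $p_F+p_0\le(\sqrt{p_F}+\sqrt{p_0})^2$. Hence
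$$\tfrac12h^2(p_F,p_0)\le\tfrac14\chi\le-P\big(m_F+\tfrac14m_F^2\big).\tag{3.1}$$

Write $\hat m=m_{\hat F_n}$. Since $1+m_F=p_F/p_{(F+F_0)/2}$ and $(\hat F_n+F_0)/2\in\mathcal F$, the definition of $\hat F_n$ gives $\sum_i\log(1+\hat m(X_i))\ge0$. On $(-1,1]$ we have $\log(1+x)\le x-x^2/4$: the right side minus the left vanishes at $0$ and has derivative $x(1-x)/\{2(1+x)\}$. Therefore
$$0\le\sum_i\big\{\hat m(X_i)-\tfrac14\hat m^2(X_i)\big\}.\tag{3.2}$$

Let $X_1',\ldots,X_n'$ be an independent copy of the sample. Apply (3.1) at $F=\hat F_n$, write its right side as an expectation over this copy, multiply by $n$, and add (3.2). This yields
$$\frac n2E\,h^2(p_{\hat F_n},p_0)\le E\sup_F\sum_i\Big\{m_F(X_i)-m_F(X_i')-\tfrac14m_F^2(X_i)-\tfrac14m_F^2(X_i')\Big\}.$$
Exchanging $X_i$ with $X_i'$ preserves the joint law and the quadratic terms, and changes the sign of $m_F(X_i)-m_F(X_i')$. We may thus multiply this difference by $\varepsilon_i$. Now bound the supremum by the sum of two suprema, one for each sample. They have the same expectation, and the lemma follows. $\square$

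**Proof of Lemma 2.2.** Let $G$ be a standard normal variable with distribution function $\Phi$. By Jensen's inequality, for every real $y$,
$$2\Phi(y)=2\int_0^\infty\varphi(t-y)\,dt=e^{-y^2/2}Ee^{y|G|}\ge\exp\big(\sqrt{2/\pi}\,y-y^2/2\big).$$
With $f_i=g_i/\sqrt{2\pi}$ and $y=\varepsilon_if_i$, this reads $\varepsilon_ig_i-g_i^2/4\le\pi\log\{2\Phi(\varepsilon_if_i)\}$. By Jensen's inequality again, it suffices to show that
$$\sum_{\varepsilon\in\{-1,1\}^n}\sup_\theta\prod_{i=1}^n\Phi(\varepsilon_if_i(\theta))\le\int\sup_\theta\prod_{i=1}^n\varphi(x_i-u_i(\theta))\,dx_1\cdots dx_n.\tag{3.3}$$

Consider one index $i$, and drop it from the notation. We claim that, for every function $\rho:\Theta\to[0,1]$,
$$\sup_\theta\rho(\theta)\Phi(f(\theta))+\sup_\theta\rho(\theta)\Phi(-f(\theta))\le\int\sup_\theta\rho(\theta)\varphi(x-u(\theta))\,dx.\tag{3.4}$$
Fix $\theta$ and $\theta'$, and write $u(\theta)-u(\theta')=\lambda e$ with $\lambda\ge0$ and $\|e\|=1$. By hypothesis, $\lambda\ge f(\theta)-f(\theta')$. The half-space $H=\{x:\langle e,x-u(\theta)\rangle\ge-f(\theta)\}$ satisfies
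$$\int_H\varphi(x-u(\theta))\,dx=\Phi(f(\theta)),\qquad\int_{H^c}\varphi(x-u(\theta'))\,dx=\Phi(\lambda-f(\theta))\ge\Phi(-f(\theta')).$$
In the integral in (3.4), bound the supremum below by its value at $\theta$ on $H$, and by its value at $\theta'$ on $H^c$. The integral is then at least $\rho(\theta)\Phi(f(\theta))+\rho(\theta')\Phi(-f(\theta'))$. Taking suprema over $\theta$ and $\theta'$ proves (3.4).

Apply (3.4) for $i=1,\ldots,n$ in turn, with $\rho$ equal to the product of the other $n-1$ factors. Each application replaces the sum over $\varepsilon_i$ by an integral over $x_i$ without decreasing the expression. After $n$ steps we obtain (3.3). $\square$

**Proof of Lemma 2.3.** Given $x\in\mathbb R^N$, form the greatest convex minorant of the points $(l,x_1+\cdots+x_l)$, $0\le l\le N$. Its maximal linear pieces cut the indices into consecutive blocks, of sizes $r_1,\ldots,r_k$, with slopes $v_1<\cdots<v_k$. On a block of size $r$ and slope $v$, the vector $x$ has the form $v\mathbf 1+z$, where $z$ lies in
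$$C_r=\{z\in\mathbb R^r:z_1+\cdots+z_l\ge0\text{ for }l<r,\ \ z_1+\cdots+z_r=0\}.$$
If $a\in M_r$, summation by parts gives $\langle z,a\rangle=-\sum_{l<r}(z_1+\cdots+z_l)(a_{l+1}-a_l)\le0$. With $d(v)$ the distance from $v$ to $[0,1]$, it follows that
$$\|v\mathbf 1+z-a\|^2=\|z\|^2+\|v\mathbf 1-a\|^2-2\langle z,a\rangle\ge\|z\|^2+r\,d(v)^2.\tag{3.5}$$

The set $C_r$ has standard Gaussian measure $1/r$ in the hyperplane $\mathbf 1^\perp$. Indeed, cyclic shifts of the coordinates preserve this measure. For almost every $z$, the partial sums of lengths $0,\ldots,r-1$ are distinct, and then exactly one of the $r$ shifts of $z$ lies in $C_r$: the one that starts just after the smallest partial sum.

Split the integral $W(M_N)$ according to the block sizes, and apply (3.5) on each block. There Lebesgue measure is $\sqrt r\,dv\,dz$, so integrating out $z$ leaves
$$\psi_r(v)=\frac1r\sqrt{\frac r{2\pi}}\;e^{-rd(v)^2/2},\qquad\int\psi_r(v)\,dv=\frac1{\sqrt{2\pi r}}+\frac1r\le\frac{1.4}{\sqrt r}.$$
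Thus
$$W(M_N)\le\sum_{k\ge1}\ \sum_{r_1+\cdots+r_k=N}\ \int_{v_1<\cdots<v_k}\prod_{j=1}^k\psi_{r_j}(v_j)\,dv .$$
For $s>0$, put $\psi=\sum_{r\ge1}e^{-sr}\psi_r$. Multiply the last display by $e^{-sN}=\prod_je^{-sr_j}$, and then drop the constraint on $r_1+\cdots+r_k$. We get
$$e^{-sN}W(M_N)\le\sum_{k\ge1}\int_{v_1<\cdots<v_k}\prod_{j=1}^k\psi(v_j)\,dv=\sum_{k\ge1}\frac1{k!}\Big(\int\psi\Big)^k\le\exp\Big(\int\psi\Big).$$
Finally,
$$\int\psi\le1.4\int_0^\infty e^{-sr}r^{-1/2}\,dr=1.4\sqrt{\pi/s}\le2.5\,s^{-1/2}.$$
So $\log W(M_N)\le sN+2.5\,s^{-1/2}$. Take $s=N^{-2/3}$. $\square$

**Proof of Theorem 2.1.** Condition on the data. Let $(L_i,R_i]$ be the $i$th observed interval, and let $Z_i=p_0(X_i)$. In the supremum of Lemma 2.1, each term with $Z_i\le\sigma$ is at most $1$.

Suppose that $Z_i>\sigma$. The map $x\mapsto(x-Z_i)/(x+Z_i)$ has Lipschitz constant $2/Z_i$ on $[0,\infty)$. Hence, for $F,F'\in\mathcal F$,
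$$|m_F(X_i)-m_{F'}(X_i)|^2\le\frac8{Z_i^2}\Big\{|F(L_i)-F'(L_i)|^2+|F(R_i)-F'(R_i)|^2\Big\}.$$
Let $u_i(F)$ consist of $r_i=\lfloor2/Z_i^2\rfloor$ copies of $F(L_i)$ and $r_i$ copies of $F(R_i)$. Since $\lfloor y\rfloor\ge2y/3$ for $y\ge2$, we have $2\pi r_i\ge8/Z_i^2$. Lemma 2.2 therefore applies to these indices, with $\Theta=\mathcal F$ and $g_i(F)=m_F(X_i)$.

Together, the vectors $u_i(F)$ list the values of $F$ at
$$N=2\sum_{i:Z_i>\sigma}r_i\le4\sum_{i=1}^nZ_i^{-2}1_{[Z_i>\sigma]}$$
points of $[0,\infty]$, counted with repetition. These points do not depend on $F$. Sorting them is thus a single permutation of the coordinates that maps $S$ into $M_N$. By Lemmas 2.2 and 2.3,
$$E_\varepsilon\sup_F\sum_{i=1}^n\Big\{\varepsilon_im_F(X_i)-\tfrac14m_F^2(X_i)\Big\}\le\#\{i:Z_i\le\sigma\}+3.5\pi N^{1/3},$$
and this also holds when $N=0$. Take expectations, use $EN^{1/3}\le(EN)^{1/3}$, and apply Lemma 2.1. The theorem follows because $14\pi\cdot4^{1/3}<70$. $\square$

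**Proof of Theorem 2.2.** Under C, $Z>\eta$ almost surely. Take $\sigma=\eta$ in Theorem 2.1. $\square$

**Proof of Theorem 2.3.** The interval $J$ has length at most $c_1$, since $f_0\ge1/c_1$ on it. Fix $t>0$ and condition on $K=k$.

For $2\le j\le k$, the event $w_j\le t$ forces $T_{k,j}-T_{k,j-1}\le c_1t$. It thus confines the pair to a set of area at most $c_1^2t$. For $j=1$ or $j=k+1$, the event forces $T_{k,1}$ or $T_{k,k}$ to lie within $c_1t$ of the corresponding end of $J$. In all cases, $P(w_j\le t\mid K=k)\le c_0c_1^2t$.

Given the schedule, the $j$th interval is observed with probability $w_j$. Hence
$$P(Z\le t)=E\sum_{j=1}^{K+1}w_j1_{[w_j\le t]}\le bt^2 .$$
For $0<\sigma\le1$, it follows that
$$E\,Z^{-2}1_{[Z>\sigma]}\le E\max(Z,\sigma)^{-2}=1+\int_\sigma^1\frac{2P(Z\le t)}{t^3}\,dt\le1+2b\log(1/\sigma).$$
Take $\sigma=n^{-1/3}$ in Theorem 2.1. $\square$
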